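# Policy Transfer from $n$ to $\exp(n^{1/2-\eta})$ Agents in Smooth Periodic Mean-Field Control with Quadratic Control Cost

Claude

*Autonomous unpublished manuscript*

We ask whether a policy trained on a small population can control a much larger one without retraining. The setting is mean-field control on the torus with additive noise, quadratic control cost, and smooth, possibly *nonconvex*, interaction costs. The optimal policy for $n$ agents is extended to any population by averaging its action over $n-1$ sampled peers. For every $\eta>0$, we prove that this one feedback is asymptotically optimal from every initial configuration and for every population size $n\le N\le\exp(n^{1/2-\eta})$. For i.i.d. initial states with density bounded below, its expected regret is $O(n^{-1/2+\eta}\log N)$. A synchronization model shows that the exponent $1/2$ and the factor $\log N$ are both sharp for this extension. In that model, no fixed Lipschitz feedback is nearly optimal for all population sizes and initial configurations.

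## 1 Introduction

Mean-field control describes many cooperating agents who interact through their empirical distribution. Learning methods train a shared feedback $\alpha(t,x,m)$ on a simulated population of moderate size [2, 3]. They scale only if the result remains good on the population of interest.

Lyu and Chen [1] observe such a transfer. They train a network by consensus-based optimization on $100$ agents that start at one point. It then performs well for other population sizes and initial laws. Similar observations appear in [4]. The test problem of [1] is linear-quadratic, which leaves open whether transfer persists in the nonconvex problems that motivate their method.

When the mean-field value function is smooth, as it is for smooth convex costs, it gives accurate approximations for all large populations [5, 6]. Without convexity, optimal plans need not be unique and the value function need not be differentiable [7]. The finite-population *values* still converge [8], at rate $n^{-1/2}$ for smooth data [9]. The optimal feedbacks converge locally uniformly in an open dense set of regular points [10]. These results do not control a transferred feedback near the singular set, where it may blend two incompatible plans. Peer sampling has guarantees in a discrete model whose local agents interact through one global agent [11]. We know of no transfer guarantee that covers nonconvex costs and all initial configurations.

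In this work, we prove one for smooth costs on the torus, with additive noise and quadratic control cost. For the extension by peer sampling, $(\log N)^{2+\eta}$ training agents suffice to control $N$ agents, and $O(\log^2N)$ may not suffice. Training from a single initial configuration is enough if the trained policy is smooth and its excess cost is at most $n^{-Cn}$.

The proof shows that the transferred feedback loses value only where its dynamics expand volume. Noise limits the total expansion to about $\log N$. Averaging the $n$-agent value over samples is a device from [8]. The closest idea to our expansion bound is the finite-dimensional entropy estimate of Chaintron and Daudin [12]. Applied directly here, such an estimate carries the dimension $Nd$ as a factor. Our main step replaces it by an arbitrarily small power of $n$.

## 2 Problem Formulation

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$. For $\mathbf x\in\mathbb T^N$, write $m_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$. The agents follow

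$$dX^i_t=\alpha^i_t\,dt+dW^i_t,\qquad \mathbf X_0=\mathbf x,$$

with independent Brownian motions. Their cost is

$$J_N=\mathbb E\Big[\int_0^T\Big(\frac1{2N}\sum_i|\alpha^i_t|^2+F(m_{\mathbf X_t})\Big)dt+G(m_{\mathbf X_T})\Big].$$

Let $V_N(t,\mathbf x)$ be the optimal cost from time $t$ over all adapted controls, including fully centralized ones. It solves

$$-\partial_tV_N-\frac12\sum_i\Delta_iV_N+\frac N2\sum_i|D_iV_N|^2=F(m_{\mathbf x}),\qquad V_N(T,\mathbf x)=G(m_{\mathbf x}).\tag{1}$$

The optimal action of agent $i$ is $a_N(t,x_i;\mathbf x_{-i})=-ND_iV_N(t,\mathbf x)$.

A *feedback* is a bounded measurable map $\alpha(t,x,m)$ that is Lipschitz in $(x,m)$. Agent $i$ uses the action $\alpha(t,X_t^i,m_{\mathbf X_t})$. We call $\alpha$ *$\Lambda$-Lipschitz* if

$$|\alpha(t,x,m)-\alpha(t,x',m')|\le\Lambda\big(|x-x'|+\mathcal W_1(m,m')\big),$$

where $\mathcal W_1$ is the Wasserstein distance. By Itô's formula, its *regret* is

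$$\operatorname{Reg}_N(\alpha;\mathbf x):=J_N-V_N(0,\mathbf x)=\frac1{2N}\sum_i\mathbb E\int_0^T|\alpha^i_t-a_N(t,X^i_t;\mathbf X^{-i}_t)|^2dt.\tag{2}$$

## 3 Policy Transfer by Sampling

An *$n$-agent policy* is a map $a(t,x;y_2,\dots,y_n)$ that is symmetric in the peers $y_j$. Its *sampling extension* is

$$\bar a(t,x,m)=\int a(t,x;y_2,\dots,y_n)\,m(dy_2)\cdots m(dy_n).$$

This is the mean action of an agent who polls $n-1$ random peers and applies the trained policy. It uses neither the model nor the new population size.

The following heuristic explains the scale of our results. Suppose two plans are equally good at $m$. Different samples favor different plans, so $\bar a_n$ plays a poor compromise between them. This happens within distance about $n^{-1/2}$ of the tie. There, an imbalance grows at rate $\sqrt n$. The noise supplies an imbalance of size $N^{-1/2}$, so the tie lasts for a time of order $n^{-1/2}\log N$. The analysis must show that no arrangement of repeated ties is much worse.

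## 4 Convergence Analysis

**Assumption 1.** The costs $F$ and $G$ have linear functional derivatives of all orders. These are smooth in the spatial variables. Each of them, and each of their spatial derivatives, is bounded uniformly in $m$.

Examples include smooth pair interactions and $f(\int\psi\,dm)$ for any smooth $f$ and vector-valued $\psi$. Neither convexity nor a short horizon is assumed.

**Theorem 1.** *Let Assumption 1 hold and fix $\eta,c_0>0$. There is $C=C(d,T,F,G,\eta,c_0)$ with the following property. Let $3\le n\le N$, $\Lambda\ge1$ and $0\le\varepsilon\le1$. Let $\alpha=\bar a_n+e$, where $e$ is a $\Lambda$-Lipschitz feedback with $|e|\le\varepsilon$.*

*(a) For every $\mathbf x\in\mathbb T^N$,*

$$\operatorname{Reg}_N(\alpha;\mathbf x)\le\frac{T\varepsilon^2}2+C\Lambda\,\frac{\log N}{n^{1/2-\eta}}+\frac C{\log n}.$$

*(b) If the initial states are i.i.d. with density at least $c_0$, then*

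$$\mathbb E\operatorname{Reg}_N(\alpha;\mathbf X_0)\le\frac{T\varepsilon^2}2+C\Lambda\,\frac{\log N}{n^{1/2-\eta}}.$$

*Proof.* See Appendices A–D. ∎

Exact training corresponds to $e=0$ and $\Lambda=1$. The next result follows the protocol of [1], where training uses only one initial configuration.

**Corollary 1.** *Let Assumption 1 hold and fix $B_0,\eta>0$. There are $C_1,C$ with the following property. Let $n\ge3$ and let $a$ be an $n$-agent policy with $|a|\le B_0$. Suppose its time derivative and its spatial partial derivatives of orders one and two are bounded by $B_0n$. If its $n$-agent cost from some initial configuration is within $n^{-C_1n}$ of optimal, then for all $N\ge n$,*

$$\sup_{\mathbf x}\operatorname{Reg}_N(\bar a;\mathbf x)\le C\Big(\frac{\log N}{n^{1/2-\eta}}+\frac1{\log n}\Big).$$

*Proof.* See Appendix D. ∎

## 5 A Synchronization Model

Take $d=T=1$ and

$$F=0,\qquad G(m)=-A|z(m)|^2,\qquad z(m)=\int(\cos x,\sin x)\,m(dx),\tag{3}$$

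where $A$ is a sufficiently large fixed constant. The agents are rewarded for agreeing on a phase, and all phases are equally good. Assumption 1 holds.

**Theorem 2.** *For model (3), there is $c>0$ such that, for all large $n$, all $N\ge n^{16}$ and i.i.d. uniform initial states,*

$$\mathbb E\operatorname{Reg}_N(\bar a_n;\mathbf X_0)\ge c\min\Big\{1,\frac{\log N}{\sqrt n}\Big\}.$$

*Proof.* See Appendix E. ∎

Thus Theorem 1(b), with $e=0$, is sharp up to the factor $n^\eta$. Every Lipschitz feedback has some limit on its range, including Lipschitz cylindrical networks of the type used in [1, 2]. The obstruction is topological, as in feedback stabilization [15].

**Theorem 3.** *For model (3), there are $c,C>0$ such that every $\Lambda$-Lipschitz feedback $\alpha$ satisfies $\sup_{\mathbf x}\operatorname{Reg}_N(\alpha;\mathbf x)\ge c$ whenever $N\ge Ce^{4\Lambda}$.*

*Proof.* See Appendix E. ∎

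## 6 Conclusion

For smooth periodic problems with additive noise and quadratic control cost, peer sampling transfers the optimal $n$-agent policy to $\exp(n^{1/2-\eta})$ agents. The exponent $1/2$ cannot be improved for this extension. The results concern deployment and do not show that a particular optimizer reaches the required training accuracy. Our proof does not cover general Hamiltonians, interacting drifts or unbounded state spaces, so it does not apply directly to the systemic risk example of [1].

## Impact Statement

This work is theoretical. It shows that tests on moderate populations can miss coordination failures in much larger ones.

## A The Cost of the Transferred Policy

Constants $C,c$ never depend on $n,N,\Lambda,\varepsilon$, time or configuration. Put $v=nV_n$. For a law $\mu$ on paths over $[t,T]$ with marginals $\mu_s$, let

$$\Phi(\mu)=\int_t^TF(\mu_s)\,ds+G(\mu_T).$$

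The Cole–Hopf transform of (1) gives

$$e^{-v(t,\mathbf y)}=\mathbb E\,e^{-n\Phi(\mu)},\qquad\mu=\frac1n\sum_i\delta_{y_i+W^i},\tag{4}$$

where the Brownian motions vanish at time $t$. Let $\langle\cdot\rangle_{\mathbf y}$ denote expectation under Wiener measure tilted by $e^{-n\Phi(\mu)}$, and let $\operatorname{Cov}_{\mathbf y}$ be the corresponding covariance.

**Lemma 1.** *Every spatial partial derivative of $v$ of order $s\ge1$ is bounded by $C_s$. Moreover, $D^2v\preceq CI$.*

*Proof.* For fixed paths, each derivative of $n\Phi(\mu)$ in $\mathbf y$ of order $s\ge1$ is bounded by $C_s$. Derivatives of $v$ are polynomials in tilted moments of these derivatives. In particular,

$$D^2v=\langle D^2(n\Phi)\rangle_{\mathbf y}-\operatorname{Cov}_{\mathbf y}(D(n\Phi)).\tag{5}$$

The diagonal blocks of $D^2(n\Phi)$ are $O(1)$ and the others are $O(1/n)$. Its operator norm is therefore bounded. ∎

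Let $\Phi'(\mu,w)$ be the functional derivative of $\Phi$, evaluated at a path $w$. With a fresh Brownian motion $W$, define

$$h_\mu(y)=\nabla_y\log\mathbb E_W e^{-\Phi'(\mu,y+W)},\qquad q(\mathbf y;y)=\operatorname{tr}\operatorname{Cov}_{\mathbf y}(h_\mu(y)).$$

The function $h_\mu$ has bounded derivatives of every order. It is also Lipschitz in $\mu$ for total variation. The next lemma uses the cavity method of statistical mechanics.

**Lemma 2.** *If $\mathbf y$ and $\mathbf y'$ differ in one agent, then $q(\mathbf y';y)\le C(q(\mathbf y;y)+n^{-2})$. Moreover,*

$$-D_1D_2v(t,\mathbf y)=\operatorname{Cov}_{\mathbf y}\big(h_\mu(y_1),h_\mu(y_2)\big)+O(1/n).$$

*Proof.* Moving one agent changes the tilted density by a bounded factor and changes $h_\mu$ by $O(1/n)$. Since a variance is a minimum over centers, the first claim follows.

For the second, let $S_i=-D_i(n\Phi)$ and condition on paths $3,\dots,n$. Call their empirical law $\mu''$. By Taylor's formula, the conditional density of $(W^1,W^2)$ is proportional to

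$$\exp\big(-\Phi'(\mu'',y_1+W^1)-\Phi'(\mu'',y_2+W^2)+O(1/n)\big).$$

Also $S_i=-\nabla_{y_i}\Phi'(\mu'',y_i+W^i)+O(1/n)$. Up to $O(1/n)$, the conditional means of $S_i$ and $S_1\otimes S_2$ are therefore $h_{\mu''}(y_i)$ and $h_{\mu''}(y_1)\otimes h_{\mu''}(y_2)$. Now use $h_{\mu''}=h_\mu+O(1/n)$ and (5). ∎

For $\mathbf Y\sim m^{\otimes n}$, define

$$\begin{aligned}
\kappa(t,m;x,y)&=-(n-1)\,\mathbb E\,D_1D_2v(t,x,y,Y_3,\dots,Y_n),\\
\Theta(t,m)&=\int\operatorname{tr}\kappa(t,m;y,y)\,m(dy),\\
\mathcal V(t,m)&=\mathbb E\,|a_n(t,Y_1;\mathbf Y_{-1})-\bar a_n(t,Y_1,m)|^2.
\end{aligned}$$

Here $\mathcal V$ measures disagreement between samples and $\Theta$ measures expansion. Lemmas 1 and 2 give $\mathcal V\le C$ and $\Theta\ge-C$.

Set $\hat V(t,m)=\mathbb EV_n(t,\mathbf Y)$ and $\bar b_i(t,\mathbf x)=\bar a_n(t,x_i,m_{\mathbf x})$. Direct differentiation gives

$$\bar b=-D_{\mathbf x}\big(N\hat V(t,m_{\mathbf x})\big),\qquad D_j\bar b_i=\delta_{ij}\nabla_x\bar a_n+\frac1N\kappa(t,m_{\mathbf x};x_i,x_j).\tag{6}$$

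For i.i.d. uniform indices $I=(I_1,\dots,I_n)$, we have $N\hat V(t,m_{\mathbf x})=\frac Nn\mathbb Ev(t,\mathbf x_I)$. Also $\frac Nn\mathbb E|\mathbf z_I|^2=|\mathbf z|^2$ for every $\mathbf z\in\mathbb R^{Nd}$. Hence Lemma 1 implies

$$D\bar b\succeq-CI.\tag{7}$$

**Lemma 3.** *For $\alpha$ as in Theorem 1,*

$$\operatorname{Reg}_N(\alpha;\mathbf x)\le\frac{T\varepsilon^2}2+\frac12\mathbb E\int_0^T\mathcal V(t,m_{\mathbf X_t})\,dt+\frac C{\sqrt n}.$$

*Proof.* Use the Hilbert seminorm $\|\mu\|_*^2=\int_0^T\|\mu_s\|_{H^{-d}}^2ds+\|\mu_T\|_{H^{-d}}^2$, which is bounded on probability laws. For random $\mu$, Taylor's formula gives

$$|\mathbb E\Phi(\mu)-\Phi(\mathbb E\mu)|\le C\,\mathbb E\|\mu-\mathbb E\mu\|_*^2.\tag{8}$$

In the same way, $\hat F(m)=\mathbb EF(m_{\mathbf Y})$ and $\hat G(m)=\mathbb EG(m_{\mathbf Y})$ are within $C/n$ of $F$ and $G$.

Averaging equation (1) for $V_n$ over $\mathbf Y$ gives

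$$\partial_t\hat V=\frac12\int\big(\operatorname{div}\bar a_n+|\bar a_n|^2\big)dm+\frac12\mathcal V-\hat F.$$

By (6) and Itô's formula, the drift of $\hat V(t,m_{\mathbf X_t})$ is

$$\frac12\int\big(|e|^2-|\alpha|^2\big)dm_{\mathbf X_t}+\frac12\mathcal V-\hat F-\frac\Theta{2N}.$$

It remains to prove that $\hat V(0,m_{\mathbf x})\le V_N(0,\mathbf x)+Cn^{-1/2}$. Estimates of this type are known [9]. We give a short proof by the standard method of conditioning on a few agents; see [13].

Let $P_i$ be Wiener measure started at $x_i$. By (4), $V_N(0,\mathbf x)$ is the minimum of

$$\frac1N\mathrm{KL}(Q\,|\otimes_iP_i)+\mathbb E_Q\Phi(\mu^N)$$

over joint path laws $Q$, where $\mu^N$ is the empirical path law. Take the minimizer and sample $p=\lceil\sqrt N\rceil$ independent uniform indices. Let $\mathcal G$ be generated by these indices and their paths. Put $Q_i=P_i$ if $i$ was sampled. Otherwise let $Q_i$ be the law of path $i$ given $\mathcal G$.

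The chain rule and superadditivity give $\mathbb E\sum_i\mathrm{KL}(Q_i|P_i)\le\mathrm{KL}(Q|\otimes_iP_i)$. Comparison with the sample mean gives $\mathbb E\|\mu^N-\mathbb E[\mu^N|\mathcal G]\|_*^2\le C/p$. The law $\nu=\frac1N\sum_iQ_i$ is within $p/N$ of $\mathbb E[\mu^N|\mathcal G]$ in total variation. Applying (8) conditionally, we find a realization with

$$\frac1N\sum_i\mathrm{KL}(Q_i|P_i)+\Phi(\nu)\le V_N(0,\mathbf x)+CN^{-1/2}.$$

Use $\otimes_jQ_{I_j}$ in the variational formula for $V_n(0,\mathbf x_I)$ and average over $I$. The $n$ paths are then i.i.d. with law $\nu$. By (8), $\hat V(0,m_{\mathbf x})$ exceeds the left side above by at most $C/n$. ∎

## B Disagreement Forces Expansion

The regret is bounded by (2). We may therefore assume that $n$ is large and $\Lambda\le\sqrt n$.

Put $k=\lceil n^{\eta'}\rceil$. The notation $k^{O(1)}$ means a power of $k$ whose exponent depends only on $d,T,F,G$. Finitely many such powers occur. We choose $\eta'>0$ so that each is at most $n^{\min(\eta,1/10)}$.

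Call $m$ *$M$-spread* if $\sup|p|\le M\|p\|_{L^2(m)}$ for every trigonometric polynomial $p$ of degree at most $k$ in each variable. These polynomials satisfy Bernstein's inequality $\sup|\nabla p|\le\sqrt d\,k\sup|p|$.

If $\|g\|_{C^s}\le C_s$ for every $s$, then for large $n$ the Fourier truncation of $g$ at degree $k$ has $C^1$ error at most $n^{-5}$. For $M=k^{O(1)}$ and $2M$-spread $m$, it follows that

$$\sup|g|+k^{-1}\sup|\nabla g|\le CM\|g\|_{L^2(m)}+n^{-4}.\tag{9}$$

**Lemma 4.** *There is $M=k^{O(1)}$ such that, for each $t\ge C/\log k$, the measure $m_{\mathbf X_t}$ is $M$-spread with probability at least $1-n^{-1/2}$. In case (b) of Theorem 1, this holds for each $t\ge0$.*

*Proof.* By Bernstein's inequality, it suffices that every ball of radius $1/(2\sqrt d\,k)$ has mass at least $4/M^2$. We need only check $O(k^d)$ balls of half this radius. Fix one, with center $y$.

Let $B$ bound $|\alpha|$. Put $\gamma=d+B^2(1+T)$, $\sigma=k^{-4}+t-s$, and

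$$\psi(s,x)=(k^4\sigma)^{-\gamma}\sum_{j\in2\pi\mathbb Z^d}e^{-|x-y-j|^2/\sigma}.$$

Each term $g$ of this sum, including its prefactor, satisfies

$$\frac{\partial_sg+\frac12\Delta g-B|\nabla g|}{g}=\frac{\gamma-d}\sigma+\frac{|x-y-j|^2}{\sigma^2}-\frac{2B|x-y-j|}\sigma\ge0.$$

Thus $\int\psi(t,\cdot)\,dm_{\mathbf X_t}$ is at least $\int\psi(0,\cdot)\,dm_{\mathbf X_0}$ plus a martingale of variance at most $Ck^4/N$.

We have $\psi(0,x)\ge k^{-O(1)}e^{-d\pi^2/t}$, which is at least $k^{-O(1)}$ when $t\ge d\pi^2/\log k$. In case (b), for every $t$, the initial average has mean at least $k^{-O(1)}$ and variance at most $C/N$. Finally, $\psi(t,\cdot)$ is bounded by $C$ everywhere and by $Ce^{-ck^2}$ outside the ball. Chebyshev's inequality and a union bound give failure probability at most $k^{O(1)}/N$. ∎

**Lemma 5.** *If $m$ is $2M$-spread, then*

$$\sup_{x,y}|\kappa(t,m;x,y)|\le CkM\sqrt n,\qquad\mathcal V(t,m)\le\frac{CM^2}{\sqrt n}\big(\Theta(t,m)+C\big).$$

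*Proof.* Fix $x$ and set $g(y)=\mathbb Ea_n(t,x;y,Y_3,\dots,Y_n)-\bar a_n(t,x,m)$. The variables $g(Y_2),\dots,g(Y_n)$ are mutually orthogonal projections of one bounded variable. Hence $(n-1)\|g\|_{L^2(m)}^2\le C$. Since $\kappa=(n-1)\nabla g$, the first bound follows from (9).

For the second, we use the $L^1$ Poincaré inequality on the discrete cube [14]:

$$\mathbb E|f-\mathbb Ef|\le C\,\mathbb E\Big(\sum_j|\delta_jf|^2\Big)^{1/2}.$$

Here $\delta_jf$ is the change when bit $j$ is flipped, and $C$ is universal. The inequality extends to independent variables, with $\delta_j$ denoting resampling. To see this, condition on two copies of each variable, let the bits choose between them, and compare opposite vertices of the cube.

Apply it to each component of $a_n(t,Y_1;\mathbf Y_{-1})$, conditionally on $Y_1$. By Lemma 2, resampling one peer changes this action by at most $C(q^*(\mathbf Y)+1/n)$, where $q^*(\mathbf Y)=\sup_yq(\mathbf Y;y)$. Since $a_n$ is bounded,

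$$\mathcal V\le C\sqrt n\,\big(\mathbb Eq^*(\mathbf Y)+1/n\big).$$

Applying (9) to $h_\mu-\langle h_\mu\rangle_{\mathbf Y}$ gives

$$q^*(\mathbf Y)\le CM^2\int q(\mathbf Y;y)\,m(dy)+Cn^{-8}.$$

Now move the first two agents to $y$. Both parts of Lemma 2 give

$$\mathbb E\int q(\mathbf Y;y)\,m(dy)\le C\,\mathbb E\int q\big((y,y,Y_3,\dots,Y_n);y\big)\,m(dy)+\frac C{n^2}\le\frac{C(\Theta+C)}n.$$

The last three displays prove the claim. ∎

## C Noise Limits the Total Expansion

We lift configurations to $\mathbb R^{Nd}$ and use the norm $\|\mathbf z\|^2=\frac1N\sum_i|z_i|^2$, with inner product $(\cdot,\cdot)$. Let $r=d(2k+1)^d$ be the dimension of the space of $\mathbb R^d$-valued trigonometric polynomials of degree at most $k$ in each variable.

**Proposition 1.** *There is $\delta\ge k^{-O(1)}/\Lambda$ with the following property. Suppose $\mathbf X_{t_0}=\mathbf x$ and $m_{\mathbf x}$ is $M$-spread. Let $t_1=t_0+1/N$ and $t_1\le t_2\le\min(T,t_0+\delta)$. With probability at least $1-C/N$, the measure $m_{\mathbf X_t}$ is $2M$-spread throughout $[t_1,t_2]$ and*

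$$\int_{t_1}^{t_2}\Theta(t,m_{\mathbf X_t})\,dt\le Cr\log N.$$

*Proof.* **Step 1 (Structure of the drift).** The drift is $b=\bar b+\mathbf e$, where $\mathbf e_i(t,\mathbf y)=e(t,y_i,m_{\mathbf y})$. The map $\mathbf e$ is $2\Lambda$-Lipschitz. Convolving it with a Gaussian of variance $N^{-10}$ per coordinate changes the path law by $O(N^{-4})$ in total variation, by Girsanov's theorem. We may thus assume that $b$ is smooth in space, with second derivatives bounded by $N^C$.

Let $E_{\mathbf y}$ be the space of vectors $(p(y_i))_i$, with $p$ a polynomial as above. Let $P_{\mathbf y}$ be the orthogonal projection onto it. If $m_{\mathbf y}$ is $2M$-spread, then $\dim E_{\mathbf y}=r$. We claim that

$$\begin{aligned}
\big(\mathbf y'-\mathbf y,\ b(\mathbf y')-b(\mathbf y)\big)&\ge-C\Lambda\|\mathbf y'-\mathbf y\|^2,\\
\big\|(I-P_{\mathbf y})(b(\mathbf y')-b(\mathbf y))\big\|&\le C\Lambda\|\mathbf y'-\mathbf y\|.
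\end{aligned}\tag{10}$$

The first line follows from (7). For the second, set $g=\bar a_n(t,\cdot,m_{\mathbf y'})-\bar a_n(t,\cdot,m_{\mathbf y})$. The drift difference equals $(g(y_i))_i$ up to an error of the stated size. Since $\|g\|_{C^s}\le C_sn\|\mathbf y'-\mathbf y\|$, Fourier truncation proves the claim.

We also have a decomposition

$$Db(\mathbf y)=\mathcal A+\mathcal K,\qquad\|\mathcal A\|\le C\Lambda,\qquad\mathcal K=P_{\mathbf y}\mathcal KP_{\mathbf y}\succeq0,\qquad\operatorname{tr}\mathcal K\ge\Theta-C.\tag{11}$$

Indeed, truncate $\kappa$ in both variables in (6). The uniform error is at most one. The resulting matrix is symmetric, has range in $E_{\mathbf y}$, and is bounded below by $-CI$ by (7). Adding $CP_{\mathbf y}$ gives $\mathcal K$.

When $m_{\mathbf y}$ is $2M$-spread, Lemma 5 also gives $\|Db(\mathbf y)\|\le L:=CkM\sqrt n$.

**Step 2 (Variation of the projections).** For $\|\zeta\|=1$, put $f(\zeta,\mathbf y)=\|P_{\mathbf y}\zeta\|^2$. Choose a basis $p_1,\dots,p_r$ that is orthonormal for the uniform law. Then $f=w^\top\Gamma^{-1}w$, where

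$$w_l=\frac1N\sum_i\zeta_i\cdot p_l(y_i),\qquad\Gamma_{ll'}=\frac1N\sum_ip_l(y_i)\cdot p_{l'}(y_i).$$

If $m_{\mathbf y}$ is $2M$-spread, then $\Gamma\succeq(2M)^{-2}I$. Differentiation in $y_j$ gives

$$|D_jf|\le\frac RN(1+|\zeta_j|),\qquad|\Delta_jf|\le\frac RN(1+|\zeta_j|^2)\tag{12}$$

for some $R=k^{O(1)}$, which we take at least $\sqrt d\,kM$.

Let $\mathcal B$ be the ball of radius $\rho=1/(40R)$ about $\mathbf x$. By Bernstein's inequality, every configuration in $\mathcal B$ is $2M$-spread. By (12),

$$|f(\zeta,\mathbf y)-f(\zeta,\mathbf x)|\le1/20\qquad(\mathbf y\in\mathcal B).\tag{13}$$

Set $\delta=c\rho^2/\Lambda$, with $c$ small.

**Step 3 (A cone estimate for one pair).** Fix $\xi\perp E_{\mathbf x}$ with $\|\xi\|\le\rho/4$. Let $\mathcal D$ be the ball of radius $\rho/4$ in $E_{\mathbf x}$. For $\theta\in\mathcal D$, let $\mathbf X_t(\theta)$ start from $\mathbf x+\xi+\theta$ at time $t_1$. All these solutions use the same Brownian motion.

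Stop at $t_2$, or earlier if $\|\mathbf W_t-\mathbf W_{t_1}\|$ reaches $\rho/4$. By Doob's exponential inequality, early stopping has probability at most $e^{-cN}$. Until the stopping time, all solutions remain in $\mathcal B$.

Fix $\theta\ne\theta'$. Put $Z_t=\mathbf X_t(\theta')-\mathbf X_t(\theta)$ and $\zeta_t=Z_t/\|Z_t\|$. These processes are absolutely continuous. Write $u=\dot Z/\|Z\|$ and $H=(I-P_{\mathbf X_t(\theta)})\zeta$. By (10), the motion of $\zeta$ contributes

$$-2(H,u)+2(\zeta,u)\|H\|^2\ge-C\Lambda$$

to the drift of $f(\zeta_t,\mathbf X_t(\theta))$. By (12), the motion of $\mathbf X_t(\theta)$ contributes drift at least $-CR$. It also contributes a martingale with quadratic variation at most $CR^2\delta/N\le C/N$.

Initially $f(\zeta_{t_1},\mathbf x)=1$. The total loss from the drift is at most $1/20$. With probability at least $1-2e^{-cN}$, the martingale stays below $1/10$ in absolute value. On that event, two uses of (13) give $f(\zeta_t,\mathbf x)\ge3/4$ until the stopping time.

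**Step 4 (All pairs at once).** Let $\mathcal J_t(\theta)=D_\theta\mathbf X_t(\theta)$. Gronwall's inequality bounds its norm by $e^L$ and its Lipschitz constant by $N^Ce^{3L}$. With $\omega=(\theta'-\theta)/\|\theta'-\theta\|$,

$$\frac{Z_t}{\|\theta'-\theta\|}=\int_0^1\mathcal J_t\big(\theta+s(\theta'-\theta)\big)\,\omega\,ds.$$

This vector has norm at least $1/2$ by (10). Thus $\zeta_t$ is $N^Ce^{CL}$-Lipschitz in $(\theta,\theta',\omega)$, uniformly in time.

A net of these triples that determines $\zeta_t$ within $1/40$ has log-cardinality at most $Cr(L+\log N)$. This is $o(N)$ because $N\ge n$. A union bound in Step 3 now gives an event $\mathcal E$, of probability at least $1-e^{-cN}$, on which there is no early stopping and

$$f(\zeta_t,\mathbf x)\ge0.7\quad\text{for all }\theta\ne\theta'\text{ and }t\in[t_1,t_2].\tag{14}$$

**Step 5 (Volume).** Work on $\mathcal E$. By (14), the map

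$$\Psi(\theta)=P_{\mathbf x}\big(\mathbf X_{t_2}(\theta)-\mathbf x\big)$$

is injective from $\mathcal D$ into the unit ball of $E_{\mathbf x}$.

Let $Q_t$ project onto the tangent space $\mathcal J_t(\theta)E_{\mathbf x}$. Letting $\theta'\to\theta$ extends (14) to all unit vectors of this space. By (13), these vectors also satisfy $\|P\zeta\|^2\ge1/2$, where $P=P_{\mathbf X_t(\theta)}$. The projections $P$ and $Q_t$ both have rank $r$, so $PQ_tP\succeq P/2$.

The logarithm of the $r$-dimensional volume factor of $\mathcal J_t$ has derivative $\operatorname{tr}(Q_tDb)$. By (11), this is at least $\Theta/2-C\Lambda r$. The final projection onto $E_{\mathbf x}$ loses at most a factor $2^{r/2}$. Changing variables by $\Psi$ therefore gives

$$\int_{\mathcal D}\exp\Big(\frac12\int_{t_1}^{t_2}\Theta(t,m_{\mathbf X_t(\theta)})\,dt\Big)d\theta\le C^r.\tag{15}$$

**Step 6 (The noise supplies $\theta$).** Suppose first that the drift is switched off on $[t_0,t_1]$. Then $\mathbf X_{t_1}-\mathbf x=\theta+\xi$, with independent Gaussian components in $E_{\mathbf x}$ and its orthogonal complement. Both have norm at most $\rho/4$ with probability at least $1-e^{-cN}$. For the inner product $(\cdot,\cdot)$, the covariance of $\theta$ is $N^{-2}I$, so its density is at most $N^r$.

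The event $\mathcal E$ depends only on $\xi$ and the later noise. By (15) and Markov's inequality, the conclusion of the proposition fails with probability at most $N^{-2}$, provided its constant is large enough.

Restoring the drift on $[t_0,t_1]$ changes the law by a density whose second moment is at most $\exp(NB^2(t_1-t_0))=e^{B^2}$. The Cauchy–Schwarz inequality bounds the true failure probability by $C/N$. ∎

## D Proofs of the Upper Bounds

*Proof of Theorem 1.* Set $t_*=C/\log k$ in case (a) and $t_*=0$ in case (b). Divide $[t_*,T]$ into at most $T/\delta+1$ intervals of length at most $\delta$.

On each interval, apply Lemma 4 at the left endpoint, then Proposition 1 and Lemma 5. Use $\mathcal V\le C$ on the exceptional events and during the first $1/N$ of the interval. The expected integral of $\mathcal V$ over the interval is at most $CM^2r\,n^{-1/2}\log N$. Summing gives

$$\mathbb E\int_0^T\mathcal V(t,m_{\mathbf X_t})\,dt\le Ct_*+\Lambda k^{O(1)}\frac{\log N}{\sqrt n}.$$

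Lemma 3 completes the proof. The constants are uniform over horizons at most $T$. ∎

*Proof of Corollary 1.* We may assume $n$ is large. Put $g=a-a_n$ and $t_*=1/\log n$. By Lemma 1 and (1), the time derivative of $g$ and its spatial partial derivatives of orders one and two are bounded by $Cn$.

Suppose $|g|>n^{-3}$ at a point with $t\ge t_*$. Then $|g|\ge n^{-3}/2$ on a space-time box with sides $cn^{-5}$. At each time in this box, $n$ independent Brownian agents occupy its spatial part with probability at least $n^{-Cn}$, from any start. The same bound holds, with a larger $C$, under the policy $a$. Indeed, the Girsanov density between the two laws has second moment at most $e^{Cn}$. By (2), the excess training cost is at least $n^{-Cn}$. This is impossible if $C_1$ is large.

Hence $|g|\le n^{-3}$ for $t\ge t_*$. Interpolation with the second derivative bound shows that each first spatial partial derivative of $g$ is $O(1/n)$ there. Thus $\bar g$ is $C$-Lipschitz on $[t_*,T]$. Apply Theorem 1(a) on that interval. By (2), the earlier interval contributes at most $Ct_*$. ∎

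## E Proofs of the Lower Bounds

For $\theta$ in the closed unit disc, set

$$\ell_\theta(t,x)=A|\theta|^2-\log\mathbb E\exp\big(2A\,\theta\cdot z(\delta_{x+W_{1-t}})\big).$$

This is the optimal cost of one agent with terminal cost $A|\theta|^2-2A\theta\cdot z(\delta_x)$. Since $G(m)=\min_\theta\big(A|\theta|^2-2A\theta\cdot z(m)\big)$, formula (4) gives

$$\min_\theta\int\ell_\theta(t,\cdot)\,dm_{\mathbf x}-\frac{C\log N}N\le V_N(t,\mathbf x)\le\min_\theta\int\ell_\theta(t,\cdot)\,dm_{\mathbf x}.\tag{16}$$

For the lower bound, dominate $e^{-NG}$ by a constant times a sum over a $1/N$-net of the disc.

For $|\theta|=1$ and $t\le1/2$, the event $\theta\cdot z(\delta_{x+W_{1-t}})\ge3/4$ has probability at least a universal $p>0$. Hence $\ell_\theta\le-A/2-\log p$. We fix $A$ so that this is at most $-1$.

*Proof of Theorem 2.* **Step 1 (Delay is costly).** Let $\lambda$ be the uniform law and $U(t)=\min_\theta\int\ell_\theta(t,\cdot)\,d\lambda$. Since $\ell_\theta\ge-2A|\theta|$, a minimizer at a time $t\le1/2$ has $|\theta|\ge1/(2A)$. For such $\theta$, the function $\ell_\theta(t,\cdot)$ is nonconstant. Its Hamilton–Jacobi equation and compactness give

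$$\frac d{dt}\int\ell_\theta\,d\lambda=\frac12\int|\partial_x\ell_\theta|^2d\lambda\ge c.$$

Thus $U(t)-U(0)\ge ct$ for $t\le1/2$.

**Step 2 (The feedback near $\lambda$).** By rotation invariance, $w(x,y)=\int v(t,x,y,\cdot)\,d\lambda^{\otimes(n-2)}$ depends only on $x-y$. Hence $\bar a_n(t,\cdot,\lambda)=0$ and $\kappa(t,\lambda;\cdot,\cdot)=(n-1)\partial_x^2w$.

For $j=2,3$, the function $\partial_x^jw(x,\cdot)$ has mean zero. The orthogonality argument of Lemma 5, applied to $D_1^jv$, bounds its $L^2(\lambda)$ norm by $C/\sqrt n$. Sobolev's inequality on the circle gives $|\kappa(t,\lambda;\cdot,\cdot)|\le C\sqrt n$. By Lemma 1, $\kappa$ is $Cn^2$-Lipschitz in $m$. Integrating along the segment from $\lambda$ to $m$ gives

$$|\bar a_n(t,x,m)|\le C\sqrt n\,\mathcal W_1(m,\lambda)+Cn^2\,\mathcal W_1(m,\lambda)^2.\tag{17}$$

**Step 3 (The population is delayed).** The free configuration $\mathbf X^0_t=\mathbf X_0+\mathbf W_t$ is i.i.d. uniform at each time. Thus $D_t=\mathcal W_1(m_{\mathbf X^0_t},\lambda)$ has mean at most $CN^{-1/2}$. Let $s_t=\max_i|X^i_t-X^{0,i}_t|$. While $s_t\le n^{-2}$, inequality (17) gives $\dot s_t\le C\sqrt n\,s_t+Cn^2D_t$.

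Take $\tau=\min\{1/2,\,c\log N/\sqrt n\}$, with $c$ so small that $e^{C\sqrt n\tau}\le N^{1/8}$. Put $S=Cn^2N^{1/8}\int_0^1D_t\,dt$. Gronwall's inequality gives $s_\tau\le S$ whenever $S<n^{-2}$, and $s_\tau\le C$ always. Since $N\ge n^{16}$,

$$\mathbb Es_\tau\le Cn^2\,\mathbb ES\le Cn^4N^{-3/8}\le Cn^{-2}.$$

The running cost is nonnegative and $|D_iV_N|\le C/N$. Using (16), we obtain

$$\mathbb EJ_N\ge\mathbb EV_N(\tau,\mathbf X_\tau)\ge U(\tau)-Cn^{-2},\qquad\mathbb EV_N(0,\mathbf X_0)\le U(0).$$

By Step 1, the expected regret is at least $c\tau-Cn^{-2}$. This proves the theorem for large $n$. ∎

*Proof of Theorem 3.* For $\theta$ in the unit disc, draw the initial states independently from

$$m_\theta=(1-|\theta|)\lambda+|\theta|\delta_{\arg\theta}.$$

The map $\varphi(\theta)=\mathbb Ez(m_{\mathbf X_1})$ is continuous. By Gronwall's inequality, resampling one agent's initial state and noise changes $z(m_{\mathbf X_1})$ by at most $Ce^{2\Lambda}/N$. The Efron–Stein inequality bounds its variance by $Ce^{4\Lambda}/N$.

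Write $-A|z|^2=A|\varphi|^2-2A\varphi\cdot z-A|z-\varphi|^2$. Together with (16), this gives

$$\mathbb E\operatorname{Reg}_N\ge\int\ell_{\varphi(\theta)}(0,\cdot)\,dm_\theta-\min_{\theta'}\int\ell_{\theta'}(0,\cdot)\,dm_\theta-\frac{Ce^{4\Lambda}}N.\tag{18}$$

Apply Brouwer's theorem to the projection of $\theta-\varphi(\theta)$ onto the disc. At a fixed point, either $\varphi(\theta)=0$, or $|\theta|=1$ and $\varphi(\theta)=-s\theta$ with $0<s\le1$.

In the first case, $\ell_0=0$, so the difference of integrals in (18) is at least $1$. In the second case,

$$\ell_{-s\theta}(0,\arg\theta)>\ell_{s\theta}(0,\arg\theta),$$

because every odd moment of $\cos W_1$ is positive. The difference in (18) is therefore positive for $0<s\le1$, and it is at least $1$ at $s=0$. By continuity and rotation invariance, it has a positive lower bound independent of $s$ and $\theta$. The last term in (18) is less than half that bound when $N\ge Ce^{4\Lambda}$. ∎

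## References

1. L. Lyu and J. Chen. Consensus based stochastic control. arXiv:2501.17801, 2025.
2. H. Pham and X. Warin. Mean-field neural networks-based algorithms for McKean–Vlasov control problems. *Journal of Machine Learning*, 3, 2024.
3. R. Carmona and M. Laurière. Mean field reinforcement learning: theory and algorithms for mean field control. arXiv:2607.01525, 2026.
4. Mean-field reinforcement learning for large-scale populations. arXiv:2612.10267, 2026.
5. P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.
6. M. Germain, H. Pham and X. Warin. Rate of convergence for particle approximation of PDEs in Wasserstein space. *Journal of Applied Probability*, 59, 2022.
7. A. Briani and P. Cardaliaguet. Stable solutions in potential mean field game systems. *Nonlinear Differential Equations and Applications*, 25, 2018.
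8. P. Cardaliaguet, S. Daudin, J. Jackson and P. Souganidis. An algebraic convergence rate for the optimal control of McKean–Vlasov dynamics. *SIAM Journal on Control and Optimization*, 61, 2023.
9. S. Daudin, F. Delarue and J. Jackson. On the optimal rate for the convergence problem in mean field control. *Journal of Functional Analysis*, 287, 2024.
10. P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos and P. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv preprint, 2023.
11. E. Anand, I. Karmarkar and G. Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. arXiv preprint, 2024.
12. L.-P. Chaintron and S. Daudin. Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton–Jacobi equations. arXiv preprint, 2025.
13. V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.
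14. M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 3, 1993.
15. E. Sontag. Stability and stabilization: discontinuities and the effect of disturbances. In *Nonlinear Analysis, Differential Equations and Control*. Kluwer, 1999.
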